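\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Sharp bounds on the number of generators for optimal outputs in tropical optimization with application to scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Span}{\mathop\mathrm{span}}

\begin{document}

\maketitle

\begin{abstract}
The minimization of $\bm{q}^{-}\bm{x}(\bm{A}\bm{x})^{-}\bm{p}$ over the max-plus semifield is considered, which includes the minimization of the span seminorm of $\bm{A}\bm{x}$. For an $m\times n$ matrix, the known complete solution by matrix sparsification involves up to $n^{m+1}$ generating vectors. We ask how many generators are needed for the optimal outputs $\bm{A}\bm{x}$. For each fixed $m\geq4$, the worst-case number is shown to be of order $n^{\lfloor(m+1)/3\rfloor}$. It is of order $n^{\lfloor m/3\rfloor}$ for the span seminorm, where the optimal outputs are the nearest points of a tropical polytope in Hilbert's projective metric. The upper bounds come from a general theorem: a tropical cone with $n$ generators in dimension $m$, when cut by $k$ tropical half-spaces, has $O\bigl(k^{\lfloor(m-1)/2\rfloor}(1+n/k)^{\min(k+1,\lfloor m/3\rfloor)}\bigr)$ extreme rays, and this order is attained. We give a procedure that computes the generators of the optimal outputs, and apply the results to finish times in just-in-time scheduling.
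\end{abstract}

\section{Introduction}

Tropical algebra, in which the maximum plays the role of addition, has been connected with machine scheduling from its beginnings (see the monographs by Cuninghame-Green \cite{CG} and Butkovi\v{c} \cite{Bu}). One attraction of the algebraic approach is that it can describe all optimal schedules at once, as the linear combinations of finitely many generators. The usefulness of such a description depends on how many generators it takes.

A standard criterion in just-in-time scheduling is the span seminorm, that is, the difference between the largest and smallest components of a vector. Butkovi\v{c} and Tam \cite{BT} minimized it over the finish times of $m$ products made by $n$ machines. Krivulin \cite{K13,K17} studied the more general problem to
\begin{equation}
\text{minimize}\quad\bm{q}^{-}\bm{x}(\bm{A}\bm{x})^{-}\bm{p},
\label{P}
\end{equation}
where $\bm{A}$ is an $m\times n$ matrix and the operations are tropical. The complete solution in \cite{K17} sparsifies the matrix, collects up to $n^{m+1}$ vectors, and removes the dependent ones. The technique was later carried over to two-sided inequalities \cite{K20}.

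In the scheduling example of \cite{K17}, four independent generators remain, but the schedules that they produce turn out to need only two. This suggests a question that appears not to have been raised: how many generators are needed for the optimal \emph{outputs} $\bm{y}=\bm{A}\bm{x}$? For the span seminorm, this is the number of vertices of the set of nearest points in a tropical polytope with $n$ vertices.

Our first purpose is to answer the question for every fixed $m\geq4$. The worst-case number has order $n^{\lfloor(m+1)/3\rfloor}$ in problem \eqref{P}, and order $n^{\lfloor m/3\rfloor}$ for the span seminorm. Our second purpose is to prove the general fact behind this answer. For fixed $m\geq3$, and all $n\geq m$ and $k\geq1$, the largest number of extreme rays of a cone with $n$ generators in dimension $m$, cut by $k$ tropical half-spaces, has order
\begin{equation}
\Phi_{m}(n,k)
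=
k^{\lfloor(m-1)/2\rfloor}\left(1+\frac{n}{k}\right)^{\min(k+1,\lfloor m/3\rfloor)}.
\label{E-Phi}
\end{equation}

The closest earlier result is the tropical upper bound theorem of Allamigeon, Gaubert and Katz \cite{AGK}, which carries McMullen's bound over to cones given by half-spaces alone. For fixed $m$, that bound is of order $k^{\lfloor(m-1)/2\rfloor}$, which Joswig and Loho \cite{JL} showed to be the right order. This is the case $n=m$ of \eqref{E-Phi}. For the optimal outputs, the theorem of \cite{AGK} gives $O(n^{m+1})$ when applied in the space of the vectors $\bm{x}$. If the generators are first converted into half-spaces as in \cite{AGKp}, it gives an exponent quadratic in $m$. Sets of nearest points have been described for tropical half-spaces by Akian et al.\ \cite{AGNS}, and for Bergman fans and ultrametrics by Bernstein \cite{Be} and Yu \cite{Yu}, but we know of no earlier estimate of their size for a general tropical polytope.

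Note that \eqref{E-Phi} fails for ordinary polytopes. A hyperplane that bisects the $n$ vertices of a neighborly four-dimensional polytope creates $\lfloor n^{2}/4\rfloor$ new vertices, whereas $\Phi_{5}(n,1)$ is linear in $n$. Our proof uses max-plus and min-plus convexity together, and does not rely on McMullen's theorem.

Section~\ref{S-PR} collects notation and known results, and Section~\ref{S-TOP} states the question precisely. In Section~\ref{S-C}, we count the vertices of regions bounded by both max-plus and min-plus half-spaces. This count yields \eqref{E-Phi} in Section~\ref{S-S}. Section~\ref{S-O} gives the bounds for the optimal outputs and a procedure to generate them, and Section~\ref{S-A} applies the results to scheduling.

\section{Preliminary results}
\label{S-PR}

Throughout the paper, the constants hidden in the symbol $O$ and in the words ``of order'' depend on $m$ only. We write $[m]=\{1,\ldots,m\}$.

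\subsection{Matrix and vector algebra}

We work in the semifield $\mathbb{X}=\mathbb{R}\cup\{-\infty\}$ with $\oplus=\max$, $\otimes=+$ and zero $\mathbb{0}=-\infty$. In expressions with matrices or vectors, which are set in bold, products and inverses are tropical. Purely scalar expressions use ordinary arithmetic.

A vector is regular if all its components are finite. A matrix is row-regular (column-regular) if each row (column) has a finite entry. For a regular column vector $\bm{x}$, the row vector $\bm{x}^{-}$ has the components $-x_{i}$, and similarly with rows and columns interchanged. We put $\bm{1}=(0,\ldots,0)^{T}$.

\subsection{Cones and extreme vectors}

A cone is a subset of $\mathbb{X}^{m}$ closed under tropical addition and scalar multiplication. The columns of $\bm{A}\in\mathbb{X}^{m\times n}$ generate the cone $\Span\bm{A}=\{\bm{A}\bm{x}\mid\bm{x}\in\mathbb{X}^{n}\}$.

A vector $\bm{y}$ in a cone $K$ is \emph{$c$-minimal} if $y_{c}$ is finite, and the conditions $\bm{z}\in K$, $\bm{z}\leq\bm{y}$ and $z_{c}=y_{c}$ imply $\bm{z}=\bm{y}$. It is \emph{extreme} if it is $c$-minimal for some $c\in[m]$. This agrees with the usual definition \cite{BSS}. The following facts are proved in \cite{BSS,GK}.

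\begin{theorem}
\label{T-basis}
A finitely generated cone is closed, and is generated by its extreme vectors. Every generating set contains a multiple of each extreme vector.
\end{theorem}

Thus, the least number of generators of $K$ equals the number of extreme vectors up to scaling. We denote this number by $\gamma(K)$.

\subsection{Sections of a linear span}

Given $\bm{A}=(a_{ij})\in\mathbb{X}^{m\times n}$ and $\bm{E}=(e_{hi}),\bm{F}=(f_{hi})\in\mathbb{X}^{k\times m}$, we call the cone
\begin{equation}
K=\{\bm{y}\in\Span\bm{A}\mid\bm{E}\bm{y}\leq\bm{F}\bm{y}\}
\label{E-K}
\end{equation}
a \emph{section} by $k$ inequalities. It is finitely generated, because so is the solution set of $\bm{E}\bm{A}\bm{x}\leq\bm{F}\bm{A}\bm{x}$ (see \cite{Bu,AGG}). Zero columns of $\bm{A}$ are discarded.

For $I\subseteq[m]$, the vectors of $K$ that equal $\mathbb{0}$ outside $I$ form a section in $\mathbb{X}^{I}$, in which only the columns of $\bm{A}$ that equal $\mathbb{0}$ outside $I$ are kept. A vector with support $I$ is extreme in $K$ if and only if it is extreme in this smaller section, where it is regular. It therefore suffices to study regular vectors.

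For a regular vector $\bm{y}$, let $M_{j}$ be the set of indices $i$ that maximize $a_{ij}-y_{i}$. The largest multiple of column $j$ below $\bm{y}$ agrees with $\bm{y}$ exactly on $M_{j}$. Hence $\bm{y}\in\Span\bm{A}$ if and only if the sets $M_{j}$ cover $[m]$. For regular $\bm{y}\in K$, we call a set $U\subseteq[m]$ \emph{stable} if
\begin{enumerate}
\item[(a)] $U$ is a union of some of the sets $M_{j}$;
\item[(b)] whenever $\max_{i}(e_{hi}+y_{i})=\max_{l}(f_{hl}+y_{l})>-\infty$ and the left maximum is attained in $U$, the right maximum is also attained in $U$.
\end{enumerate}

The next lemma adapts to sections the tangent cone criterion of Allamigeon, Gaubert and Goubault \cite{AGG}.

\begin{lemma}
\label{L-local}
A regular vector $\bm{y}\in K$ is $c$-minimal if and only if no stable set other than $[m]$ contains $c$.
\end{lemma}
\begin{proof}
Let $\bm{y}^{U}$ be obtained from $\bm{y}$ by subtracting a small $\varepsilon>0$ from the components outside $U$. This change preserves $M_{j}$ if $M_{j}\subseteq U$, and turns it into $M_{j}\setminus U$ otherwise. The new sets cover $[m]$ exactly when (a) holds. An inequality of the section becomes violated exactly when its sides were finite and equal, the right side decreases, and the left side does not. So $\bm{y}^{U}\in K$ if and only if $U$ is stable.

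Consequently, a stable set $U\ne[m]$ containing $c$ shows that $\bm{y}$ is not $c$-minimal. Conversely, let $\bm{z}\in K$, $\bm{z}\leq\bm{y}$, $\bm{z}\ne\bm{y}$ and $z_{c}=y_{c}$. For $U=\{i\mid z_{i}=y_{i}\}$, we have $\bm{y}^{U}=\bm{z}\oplus(-\varepsilon)\bm{y}\in K$, and hence $U$ is stable.
\end{proof}

\subsection{Signed decomposition of polytopes}

We need two tools of ordinary convexity. Let $1_{Z}$ be the indicator function of a set $Z$. The Euler characteristic $\chi$ is additive on finite unions of convex polytopes: a linear relation among their indicator functions implies the same relation among their Euler characteristics \cite{Ba}. It equals $1$ on contractible sets and $0$ on the empty set.

The second tool is due to Lawrence \cite{La} and Varchenko \cite{Va} (see also \cite{BHS}).

\begin{theorem}
\label{T-LV}
Let $P$ be a simple $d$-dimensional polytope in $\mathbb{R}^{d}$ and $\varphi$ be a linear function. At a vertex $\bm{y}$, with facet inequalities $\lambda_{1}\leq0,\ldots,\lambda_{d}\leq0$, let $\theta_{1},\ldots,\theta_{d}$ be the coordinates of $\varphi$ in the basis of linear parts of the $\lambda_{i}$. Assume these coordinates to be nonzero at every vertex. Let $s(\bm{y})$ be the number of negative ones, and let $C(\bm{y})$ be the set where $\lambda_{i}\leq0$ for $\theta_{i}>0$, and $\lambda_{i}>0$ for $\theta_{i}<0$. Then,
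$$
1_{P}=\sum_{\bm{y}}(-1)^{s(\bm{y})}1_{C(\bm{y})}.
$$
\end{theorem}

\section{Tropical optimization problem}
\label{S-TOP}

Let $\bm{A}\in\mathbb{X}^{m\times n}$ be row-regular, and $\bm{p}$ and $\bm{q}$ be regular. Problem \eqref{P} is posed over regular vectors $\bm{x}$. Its solutions are characterized in \cite{K17} as follows.

\begin{lemma}
\label{L-K}
The minimum in \eqref{P} is $\Delta=(\bm{A}\bm{q})^{-}\bm{p}$. The solutions are the regular vectors of the cone
$$
X=\{\bm{x}\in\mathbb{X}^{n}\mid\Delta^{-1}\bm{p}\bm{q}^{-}\bm{x}\leq\bm{A}\bm{x}\}.
$$
\end{lemma}

The sparsified matrix $\widehat{\bm{A}}=(\widehat{a}_{ij})$ of \cite{K17} keeps the entries with $a_{ij}\geq p_{i}-q_{j}-\Delta$, and has $\mathbb{0}$ elsewhere. Each of the at most $n^{m}$ ways to choose one finite entry in every row of $\widehat{\bm{A}}$ contributes $n$ generators to the complete solution given there.

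We are interested in the \emph{cone of optimal outputs}
$$
Y=\{\bm{A}\bm{x}\mid\bm{x}\in X\}.
$$
Its nonzero vectors are precisely the images of the solutions. Indeed, if $\bm{x}\in X$ is nonzero, then $\bm{A}\bm{x}$ is regular. The components of $\bm{x}$ equal to $\mathbb{0}$ can then be made finite without changing $\bm{A}\bm{x}$ or $\bm{q}^{-}\bm{x}$.

We speak of the \emph{seminorm case} when $\bm{A}$ is also column-regular and $\bm{q}^{-}=\bm{p}^{-}\bm{A}$. With $\bm{y}=\bm{A}\bm{x}$, the objective function is then
$$
\max_{i}(y_{i}-p_{i})-\min_{i}(y_{i}-p_{i}).
$$
This is Hilbert's projective distance from $\bm{y}$ to $\bm{p}$, and it is the span seminorm of $\bm{y}$ if $\bm{p}=\bm{1}$. In this case, $Y$ consists of the points of $\Span\bm{A}$ nearest to $\bm{p}$, together with the zero vector.

\begin{example}
The cone $X$ may need far more generators than $Y$, even if the columns of $\bm{A}$ are independent. For $i\in[m-2]$ and $j\in[N]$, take the column with the entries $0$, $-j$, $j-N$ in rows $i$, $m-1$, $m$. Add a last column with $0$ in rows $m-1$ and $m$. All other entries are $\mathbb{0}$, and $\bm{p}=\bm{1}$, $\bm{q}=\bm{1}$.

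Here $\Delta=0$, and $Y$ is generated by the single vector $\bm{1}$. Now choose one column for each $i$ together with the last column, and let $\bm{x}$ equal $0$ on the chosen columns and $\mathbb{0}$ elsewhere. This vector belongs to $X$ and is $n$-minimal, so $\gamma(X)\geq N^{m-2}$.
\end{example}

\section{Systems of max-plus and min-plus inequalities}
\label{S-C}

In this section, we prove the counting result on which our upper bounds rest. We work in the ordinary vector space $\mathbb{P}$ obtained from $\mathbb{R}^{m}$ by identifying vectors that differ by a constant in all components. Its dimension is $m-1$.

\subsection{Clauses, contacts and vertices}

A \emph{form} is a function $\lambda(\bm{y})=y_{u}-y_{v}+w$ with $u\ne v$ and $w\in\mathbb{R}$. A \emph{flat} is either $\mathbb{P}$ or a nonempty set defined by the vanishing of some forms.

A \emph{clause} is a nonempty list of at most $m$ forms. It is satisfied at a point if at least one of its forms is nonpositive there. In a \emph{max-clause} all forms have the same $u$, and in a \emph{min-clause} they have the same $v$. These clauses express, respectively, inequalities of the types
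$$
y_{u}\leq\max_{v}(y_{v}-w_{v}),
\qquad
y_{v}\geq\min_{u}(y_{u}+w_{u}).
$$
A clause with one form may be assigned to either kind. Forms that occur in different clauses are treated as distinct.

Consider a finite system of clauses on a flat $L$ of dimension $d$, and a solution $\bm{y}\in L$. A form is a \emph{contact} of $\bm{y}$ if it vanishes at $\bm{y}$ and no form of its clause is negative at $\bm{y}$. The solution is a \emph{vertex} if it has exactly $d$ contacts, and their linear parts are independent on $L$. A vertex is \emph{simple} if its contacts lie in distinct clauses.

The system is \emph{generic} if any forms that vanish at a common point of $L$ have linear parts independent on $L$. It is \emph{bounded} if its one-form clauses alone define a bounded subset of $L$.

We first recall that tropically convex sets are contractible \cite{DS}.

\begin{lemma}
\label{L-chi}
Let $Z$ be a bounded subset of a flat, defined by max-clauses only or by min-clauses only. Then, $\chi(Z)\in\{0,1\}$.
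\end{lemma}
\begin{proof}
Consider max-clauses, suppose that $Z$ contains a point $\bm{z}$, and represent all points by vectors with last component $0$. The map $\bm{y}\mapsto\bm{y}\oplus s\bm{z}$ takes $Z$ into itself. It is the identity for large negative $s$, and constant for large positive $s$. Hence $Z$ is contractible. Min-clauses are reduced to this case by a change of sign.
\end{proof}

\begin{lemma}
\label{L-dec}
Let a generic bounded system on a flat $L$ of dimension $d\geq1$ have the solution set $\Omega$. Suppose that it has $V$ vertices, of which $W$ are not simple. Then, the following statements hold:
\begin{enumerate}
\item $V=O(|\chi(\Omega)|+W)$.
\item The function $1_{\Omega}$ is a sum of at most $2^{d}V$ terms $\pm1_{Z}$, where each set $Z\subseteq L$ is defined by one-form clauses.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ range over all ways to select a nonempty subset $S_{\nu}$ in every clause $\nu$. Let $P_{S}\subseteq L$ be the set where all selected forms are nonpositive. Inclusion and exclusion within each clause gives
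\begin{equation}
1_{\Omega}=\sum_{S}\epsilon_{S}1_{P_{S}},
\qquad
\epsilon_{S}=\prod_{\nu}(-1)^{|S_{\nu}|-1}.
\label{E-IE}
\end{equation}
By the assumptions, each nonempty $P_{S}$ is a simple $d$-dimensional polytope.

Fix a point $\bm{y}\in L$ at which $d$ forms vanish. Let $T_{\nu}$ and $N_{\nu}$ be the sets of forms in $\nu$ that are zero and negative at $\bm{y}$. The point is a vertex of $P_{S}$ if and only if $T_{\nu}\subseteq S_{\nu}\subseteq T_{\nu}\cup N_{\nu}$ for all $\nu$. The facet inequalities at $\bm{y}$ are then the same for all such $S$.

Let $\sigma(\bm{y})$ be the sum of $\epsilon_{S}$ over these selections. It is a product over the clauses, with the factors
$$
\sum_{\substack{T_{\nu}\subseteq S_{\nu}\subseteq T_{\nu}\cup N_{\nu}\\ S_{\nu}\ne\emptyset}}(-1)^{|S_{\nu}|-1}
=
\begin{cases}
1,&\text{if $T_{\nu}=\emptyset$, $N_{\nu}\ne\emptyset$};\\
(-1)^{|T_{\nu}|-1},&\text{if $T_{\nu}\ne\emptyset$, $N_{\nu}=\emptyset$};\\
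0,&\text{otherwise}.
\end{cases}
$$
Thus, $\sigma(\bm{y})=0$ unless $\bm{y}$ is a vertex of the system. At vertices we have $\sigma(\bm{y})=\pm1$, and at simple vertices $\sigma(\bm{y})=1$.

The linear parts of forms make up at most $m^{2d}$ bases of the linear functions on the direction space of $L$. Call such a function $\varphi$ admissible if all its coordinates in all these bases are nonzero. Call $\bm{y}$ critical for $\varphi$ if the coordinates in the basis given by the forms vanishing at $\bm{y}$ are positive. Each nonempty $P_{S}$ has exactly one critical vertex, namely the maximizer of $\varphi$. From \eqref{E-IE}, we obtain
$$
\chi(\Omega)=\sum_{S:\,P_{S}\ne\emptyset}\epsilon_{S}=\sum_{\bm{y}\ \text{critical}}\sigma(\bm{y}).
$$
So at most $|\chi(\Omega)|+W$ simple vertices are critical for $\varphi$. For each basis, choose an admissible function with positive coordinates in it. Every vertex is critical for one of the chosen functions, which proves the first statement.

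Next, fix an admissible $\varphi$, and apply Theorem~\ref{T-LV} to each polytope in \eqref{E-IE}. Collecting terms, we have
$$
1_{\Omega}=\sum_{\bm{y}}\sigma(\bm{y})(-1)^{s(\bm{y})}1_{C(\bm{y})},
$$
where the sum is over the vertices of the system. The substitution $1_{\{\lambda>0\}}=1-1_{\{\lambda\leq0\}}$ expands each summand into at most $2^{d}$ terms of the required type.
\end{proof}

\subsection{The number of vertices}

In the proof below, vertices with two contacts in one clause are handled by lowering the dimension by two. We take this idea from the analysis of unions of cubes by Boissonnat et al.\ \cite{BSTY}. The other vertices are handled by Lemma~\ref{L-dec}.

\begin{theorem}
\label{T-count}
Let $1\leq k\leq n$ and $b\geq0$. Consider a system of at most $k$ max-clauses and at most $n$ min-clauses on a flat $L$ of dimension $d$. Then, the number of vertices with at most $b$ contacts in min-clauses is $O(\Psi)$, where
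$$
\Psi=k^{\lfloor d/2\rfloor}(n/k)^{\lfloor b/2\rfloor}.
$$
\end{theorem}
\begin{proof}
We use induction on $d$. For $d=0$, there is at most one vertex, so let $d\geq1$.

For all $u\ne v$, add the max-clause $y_{u}-y_{v}-R\leq0$, where $R$ is so large that these inequalities are strict at all vertices. We call these clauses the box, and allow for them by multiplying $k$ and $n$ by $m^{2}$. At a vertex, every clause either has a negative form, or consists of contacts and positive forms. Since the contacts are independent, a sufficiently small change of the constants in the forms moves each vertex slightly and preserves its contacts. We may therefore assume that the system $\Sigma$ is generic and bounded.

\emph{Vertices that are not simple.} Such a vertex has a set $T$ of contacts in some clause $\nu$, with $|T|\geq2$. It is a vertex of the system without $\nu$ on the flat of dimension $d-|T|$ where the forms of $T$ vanish. Each clause offers at most $2^{m}$ sets $T$. If $\nu$ is a min-clause, then at most $b-2$ contacts in min-clauses remain. By induction, the number of vertices under consideration that are not simple is
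\begin{equation}
O\bigl(k\cdot k^{\lfloor d/2\rfloor-1}(n/k)^{\lfloor b/2\rfloor}
+n\cdot k^{\lfloor d/2\rfloor-1}(n/k)^{\lfloor b/2\rfloor-1}\bigr)=O(\Psi).
\label{E-nonsimple}
\end{equation}

\emph{Max-clauses alone.} Let $\Sigma^{\prime}$ be the subsystem of max-clauses. The preceding argument with $b=0$ shows that $O(k^{\lfloor d/2\rfloor})$ of its vertices are not simple. By Lemmas~\ref{L-chi} and~\ref{L-dec}, it has $O(k^{\lfloor d/2\rfloor})$ vertices in all. These include the vertices of $\Sigma$ without contacts in min-clauses.

\emph{The remaining simple vertices.} We group them by the set $\Gamma$ of their contacts in max-clauses, so that $1\leq d-|\Gamma|\leq b$. Let $L_{\Gamma}\subseteq L$ be the flat where the forms of $\Gamma$ vanish. Replace each clause that contains a form of $\Gamma$ by the one-form clauses $-\lambda\leq0$, where $\lambda$ runs over its other forms. This turns $\Sigma$ and $\Sigma^{\prime}$ into generic bounded systems $\Sigma_{\Gamma}$ and $\Sigma_{\Gamma}^{\prime}$ on $L_{\Gamma}$, with solution sets $\Omega_{\Gamma}$ and $\Omega_{\Gamma}^{\prime}$.

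The vertices of the new systems are those vertices of $\Sigma$ and $\Sigma^{\prime}$, respectively, whose contacts include $\Gamma$. A simple vertex remains simple. Let $V_{\Gamma}^{\prime}$ be the number of vertices of $\Sigma_{\Gamma}^{\prime}$, and $W_{\Gamma}$ be the number of vertices of $\Sigma_{\Gamma}$ that are not simple.

We have $\Omega_{\Gamma}=\Omega_{\Gamma}^{\prime}\cap Q$, where $Q\subseteq L_{\Gamma}$ is defined by the min-clauses and the box. Decompose the indicator function of $\Omega_{\Gamma}^{\prime}$ by the second statement of Lemma~\ref{L-dec}, and multiply the result by $1_{Q}$. Every set $Z\cap Q$ that appears is bounded, and is defined by min-clauses only, because one-form clauses may be regarded as min-clauses. Lemma~\ref{L-chi} gives
$$
|\chi(\Omega_{\Gamma})|\leq2^{d}V_{\Gamma}^{\prime}.
$$
By the first statement of Lemma~\ref{L-dec}, the group of $\Gamma$ has $O(V_{\Gamma}^{\prime}+W_{\Gamma})$ members.

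It remains to sum over $\Gamma$. A vertex of $\Sigma$ or $\Sigma^{\prime}$ is counted for at most $2^{d}$ sets $\Gamma$. Hence the sum of the $V_{\Gamma}^{\prime}$ is $O(k^{\lfloor d/2\rfloor})$. A vertex counted in $W_{\Gamma}$ is not simple in $\Sigma$, and has at most $d-|\Gamma|\leq b$ contacts in min-clauses. Hence the sum of the $W_{\Gamma}$ is $O(\Psi)$ by \eqref{E-nonsimple}.
\end{proof}

\section{The number of generators of a section}
\label{S-S}

We now show that \eqref{E-Phi} is the exact worst-case order of $\gamma(K)$.

\subsection{Upper bound}

An extreme vector of a section is assembled from some number $t$ of columns, joined by $t-1$ tight inequalities. For bounded $k$, we estimate the number of such vectors in two ways, by $O(n^{t})$ and by $O(n^{\lfloor(m-t)/2\rfloor})$. The two estimates meet at $t=m/3$.

\begin{theorem}
\label{T-upper}
Every section \eqref{E-K} with $k\geq1$ satisfies $\gamma(K)=O(\Phi_{m}(n,k))$.
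\end{theorem}
\begin{proof}
Put $\mu=\lfloor m/3\rfloor$. There are at most $2^{m}$ supports, and $\Phi_{m}$ is nondecreasing in $m$. So it is enough to count the regular extreme vectors, regarded as points of $\mathbb{P}$.

\emph{Step 1: perturbation of the inequalities.} Decrease the finite entries of $\bm{E}$ and increase those of $\bm{F}$ by amounts less than $\varepsilon$, to obtain a section $K_{\varepsilon}\supseteq K$. Let $\bm{y}$ be a regular $c$-minimal vector of $K$. By Theorem~\ref{T-basis}, the cone $K_{\varepsilon}$ has an extreme vector $\bm{y}_{\varepsilon}\leq\bm{y}$ with the same component $c$. As $\varepsilon\to0$, every limit point of $\bm{y}_{\varepsilon}$ in the compact set $\{\bm{z}\in\mathbb{X}^{m}\mid\bm{z}\leq\bm{y}\}$ lies in $K$, and thus equals $\bm{y}$.

Therefore, for small $\varepsilon$, the perturbation does not reduce the number of regular extreme vectors. We may then assume that the finite entries of $\bm{E}$ and $\bm{F}$ are linearly independent over the rationals, modulo the rational span of the finite entries of $\bm{A}$.

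\emph{Step 2: the structure of an extreme vector.} Let $\bm{y}$ be regular and $c_{1}$-minimal, and put $U_{0}=\emptyset$. Given an index $c_{r}\notin U_{r-1}$, consider the columns $j$ with $c_{r}\in M_{j}$. Among those for which $|M_{j}\setminus U_{r-1}|$ is least, let $j_{r}$ be the first. Define
$$
B_{r}=M_{j_{r}}\setminus U_{r-1},
\qquad
U_{r}=U_{r-1}\cup B_{r}.
$$

The set $U_{r}$ contains $c_{1}$ and satisfies (a). If $U_{r}\ne[m]$, it violates (b) by Lemma~\ref{L-local}. So some inequality $h_{r+1}$ is an equality whose left maximum is attained at an index $i_{r+1}\in U_{r}$, and whose right maximum is attained only outside $U_{r}$. Let $c_{r+1}$ be an index that attains the right maximum, and continue.

The process ends with a partition of $[m]$ into blocks $B_{1},\ldots,B_{t}$. Since $c_{r}\in U_{r}$, the inequality $h_{r}$ cannot be chosen again later. Thus $h_{2},\ldots,h_{t}$ are distinct, and
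\begin{equation}
t\leq k+1.
\label{E-t}
\end{equation}
The vector $\bm{y}$ satisfies the equations
\begin{align}
y_{l}-y_{c_{r}}&=a_{lj_{r}}-a_{c_{r}j_{r}},
&&l\in B_{r}\setminus\{c_{r}\},\quad r=1,\ldots,t;
\label{E-block}
\\
y_{c_{r}}-y_{i_{r}}&=e_{h_{r}i_{r}}-f_{h_{r}c_{r}},
&&r=2,\ldots,t.
\label{E-link}
\end{align}
There are $m-t$ equations \eqref{E-block} and $t-1$ equations \eqref{E-link}. Their pairs of indices form a spanning tree on $[m]$, and hence the equations are independent.

For every pair $(h,i)$ with $e_{hi}>f_{hi}$, introduce the max-clause with the forms
\begin{equation}
z_{i}-z_{l}+e_{hi}-f_{hl},
\qquad
l\ne i,\quad f_{hl}>-\infty.
\label{E-maxclause}
\end{equation}
There are at most $mk$ such clauses, and all of them hold at $\bm{z}=\bm{y}$. By \eqref{E-block} and \eqref{E-link}, each difference $y_{l}-y_{i}$ is an integer combination of entries of $\bm{A}$ and the numbers $e_{h_{r}i_{r}}-f_{h_{r}c_{r}}$. By Step~1, a form \eqref{E-maxclause} can thus vanish at $\bm{y}$ only if $(h,i,l)=(h_{r},i_{r},c_{r})$ for some $r$.

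These $t-1$ forms do occur, since the right maximum in inequality $h_{r}$ is not attained at $i_{r}$, which gives $e_{h_{r}i_{r}}>f_{h_{r}i_{r}}$. They are contacts, since that maximum is attained at $c_{r}$. So they are exactly the contacts of $\bm{y}$ in the max-clauses.

Call the list of all $B_{r}$, $c_{r}$ and $i_{r}$ the \emph{pattern} of $\bm{y}$. The number of patterns depends on $m$ only. We fix a pattern that occurs, and count the extreme vectors that have it.

\emph{Step 3: the case $t\leq\mu$.} There are at most $n^{t}$ choices of $j_{1},\ldots,j_{t}$. For each choice, \eqref{E-block} defines a flat of dimension $t-1$, on which $\bm{y}$ is a vertex of the system of max-clauses. By Theorem~\ref{T-count} with $b=0$, the number of vectors is at most a constant times
$$
n^{t}k^{\lfloor(t-1)/2\rfloor}=k^{\lfloor(3t-1)/2\rfloor}(n/k)^{t}\leq\Phi_{m}(n,k),
$$
where we have used $3t\leq m$ and \eqref{E-t}.

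\emph{Step 4: the case $t>\mu$.} Take a small $\eta>0$. For each $r$ with $|B_{r}|\geq2$, and each $j$ with $a_{c_{r}j}$ finite, introduce the min-clause with the forms
$$
\lambda_{rjl}(\bm{z})=(a_{c_{r}j}-z_{c_{r}})-(a_{lj}-z_{l})+\pi_{rjl},
\qquad
l\ne c_{r},\quad a_{lj}>-\infty,
$$
where
$$
\pi_{rjl}=
\begin{cases}
\eta,&\text{if $l\in U_{r-1}$};\\
-j\eta^{2},&\text{if $l\in B_{r}$};\\
-\eta,&\text{if $l\notin U_{r}$}.
\end{cases}
$$
The clause is nonempty, because otherwise $M_{j}=\{c_{r}\}$, contrary to the choice of $j_{r}$. There are at most $mn$ min-clauses, and they are the same for all vectors $\bm{y}$ with the given pattern.

For such a vector $\bm{y}$, define $\bm{z}\in\mathbb{P}$ by equations \eqref{E-link}, written for $\bm{z}$, and by
$$
\lambda_{rj_{r}l}(\bm{z})=0,
\qquad
l\in B_{r}\setminus\{c_{r}\},\quad r=1,\ldots,t.
$$
The last equations differ from \eqref{E-block} by at most $n\eta^{2}$. So each difference $z_{u}-z_{v}$ is within $mn\eta^{2}$ of $y_{u}-y_{v}$. For small $\eta$, all forms \eqref{E-maxclause} have the same signs at $\bm{z}$ as at $\bm{y}$. For the min-clause with indices $r$ and $j$, there are four possibilities.
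\begin{enumerate}
\item If $c_{r}\notin M_{j}$, then any $l\in M_{j}$ satisfies $a_{lj}-y_{l}>a_{c_{r}j}-y_{c_{r}}$, and so $\lambda_{rjl}(\bm{z})<0$.
\item If $c_{r}\in M_{j}$ and there is an index $l\in M_{j}\setminus U_{r}$, then $\lambda_{rjl}(\bm{z})\leq-\eta+mn\eta^{2}<0$.
\item If $c_{r}\in M_{j}\subseteq U_{r}$ and $j\ne j_{r}$, then the choice of $j_{r}$ gives $M_{j}\setminus U_{r-1}=B_{r}$ and $j>j_{r}$. For $l\in B_{r}\setminus\{c_{r}\}$, both $a_{lj}-a_{c_{r}j}$ and $a_{lj_{r}}-a_{c_{r}j_{r}}$ equal $y_{l}-y_{c_{r}}$. Hence $\lambda_{rjl}(\bm{z})=-(j-j_{r})\eta^{2}<0$.
\item If $j=j_{r}$, then the forms with $l\in B_{r}$ vanish at $\bm{z}$. Those with $l\in M_{j}\cap U_{r-1}$ are at least $\eta-mn\eta^{2}>0$. Those with $l\notin M_{j}$ are positive because $a_{lj}-y_{l}<a_{c_{r}j}-y_{c_{r}}$.
\end{enumerate}

Thus, $\bm{z}$ is a vertex of the system of all max-clauses and min-clauses on $\mathbb{P}$, with exactly $m-t$ contacts in min-clauses. As there are finitely many points $\bm{y}$, one small $\eta$ serves for all of them, and distinct points $\bm{y}$ give distinct vertices.

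We apply Theorem~\ref{T-count} with $d=m-1$, $b=m-t$, and with $mk$ and $m(n+k)$ in place of $k$ and $n$. The number of vectors is
$$
O\bigl(k^{\lfloor(m-1)/2\rfloor}(1+n/k)^{\lfloor(m-t)/2\rfloor}\bigr).
$$
Finally, $m-t\leq(3\mu+2)-(\mu+1)=2\mu+1$, and so $\lfloor(m-t)/2\rfloor\leq\mu$. By \eqref{E-t}, we have $\mu=\min(k+1,\mu)$, which completes the proof.
\end{proof}

\subsection{Lower bound}

The construction below is a product of planar staircases, a familiar device for unions of orthants (see \cite{KRSV,JL}). We give some of the staircases by inequalities and the others by generators.

\begin{theorem}
\label{T-lower}
For all $m\geq3$, $n\geq m$ and $k\geq1$, there is a section \eqref{E-K} for which $\gamma(K)$ is of order $\Phi_{m}(n,k)$.
\end{theorem}
\begin{proof}
Put $\mu=\lfloor m/3\rfloor$ and $N=\lfloor n/m\rfloor$. Take integers $t,J\geq1$ and $0\leq b\leq t$ with $t+2b\leq m$. We use components $y_{1},\ldots,y_{t}$ and $y_{s}^{\prime},y_{s}^{\prime\prime}$ for $s\in[b]$, and leave any others equal to $\mathbb{0}$.

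For $s\in[b]$ and $j\in[N]$, take the column whose only finite entries are $0,j,-j$ in the positions of $y_{s},y_{s}^{\prime},y_{s}^{\prime\prime}$. For $b<s\leq t$, take the column whose only finite entry is $0$ in the position of $y_{s}$. Impose the inequalities
$$
y_{1}\leq\max(y_{2r}-h-1,\;y_{2r+1}+h),
\qquad
h=0,\ldots,J,\quad r=1,\ldots,\lfloor(t-1)/2\rfloor,
$$
and also $y_{1}\leq y_{t}$ if $t$ is even. This takes at most $n$ columns and $(t-1)J$ inequalities. Repeated columns and trivial inequalities can be added as needed.

For any $g_{r}\in[J]$ and $j_{s}\in[N]$, the section contains the vector given by
$$
y_{1}=0,
\qquad
(y_{2r},y_{2r+1})=(g_{r},-g_{r}),
\qquad
(y_{s}^{\prime},y_{s}^{\prime\prime})=(y_{s}+j_{s},y_{s}-j_{s}),
$$
with $y_{t}=0$ for even $t$. Let $\bm{z}\leq\bm{y}$ be a vector of the section with $z_{1}=0$. The inequalities with $h=g_{r}-1$ and $h=g_{r}$ force $z_{2r}=g_{r}$ and $z_{2r+1}=-g_{r}$, and for even $t$ we also have $z_{t}=0$. So $z_{s}=y_{s}$ for all $s\leq t$.

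For $s\leq b$, the component $z_{s}$ is produced by one of the columns, say the one with parameter $j$. Then $z_{s}^{\prime}\geq y_{s}+j$ and $z_{s}^{\prime\prime}\geq y_{s}-j$, which forces $j=j_{s}$. Thus $\bm{z}=\bm{y}$, and $\bm{y}$ is $1$-minimal. We conclude that
$$
\gamma(K)\geq N^{b}J^{\lfloor(t-1)/2\rfloor}.
$$

If $k<m$, take $t=b=\min(k+1,\mu)$ and $J=1$. If $m\leq k\leq n$, take $b=\mu$, $t=m-2\mu$ and $J=\lfloor k/m\rfloor$. If $k>n$, take $b=0$, $t=m$ and $J=\lfloor k/m\rfloor$. In each case $(t-1)J\leq k$, and the bound obtained is of order $\Phi_{m}(n,k)$.
\end{proof}

\section{Optimal outputs of the minimization problem}
\label{S-O}

We return to problem \eqref{P}. Let $\rho=\lfloor m/3\rfloor$ in the seminorm case, and $\rho=\lfloor(m+1)/3\rfloor$ in the general case.

\subsection{The number of generators}

Let $\widetilde{\bm{A}}$ be the matrix $\bm{A}$ with the row $\bm{q}^{-}$ appended, and denote its columns by $\widetilde{\bm{a}}_{j}$. For $i=0,\ldots,m$, define the section
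\begin{equation}
K_{i}=\{(\bm{y},\alpha)\in\Span\widetilde{\bm{A}}\mid\alpha+p_{l}-\Delta\leq y_{l}\ \text{for}\ l=1,\ldots,i\}.
\label{E-Ki}
\end{equation}
The cone $Y$ is obtained from $K_{m}$ by deleting the component $\alpha$.

\begin{theorem}
\label{T-main}
The cone of optimal outputs satisfies $\gamma(Y)=O(n^{\rho})$, and so does every cone $K_{i}$. For all $n\geq m$, there are problems with $\gamma(Y)$ of order $n^{\rho}$, provided that $m\geq4$ in the seminorm case, and $m\geq3$ in the general case.
\end{theorem}
\begin{proof}
Each $K_{i}$ is a section in $\mathbb{X}^{m+1}$ by at most $m$ inequalities. In the seminorm case, $\alpha=\bm{p}^{-}\bm{y}$ on $\Span\widetilde{\bm{A}}$, and so $K_{i}$ is isomorphic to a section of $\Span\bm{A}\subseteq\mathbb{X}^{m}$ by at most $m$ inequalities. The upper bounds follow from Theorem~\ref{T-upper}.

The lower bounds need a separate construction, because $\Delta$ has to be the minimum in the problem. We start with the seminorm case, and take $\bm{p}=\bm{1}$. Repeating rows or columns does not change $\gamma(Y)$, so it suffices to treat $m=4$ and $m=3\mu$ with $\mu\geq2$.

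For $m=4$, take the columns $(0,-2n,-j,j-2n)^{T}$, where $j\in[n]$. Every nonzero vector in their span has the seminorm $2n$, and each column is $1$-minimal. Hence $\gamma(Y)=n$.

For $m=3\mu$, put $N=\lfloor n/\mu\rfloor$, and take $\mu$ groups of $N$ columns. Column $j$ of group $1$ has the entries $0,-j,-2j$ in rows $1,2,3$. Column $j$ of group $s\geq2$ has $0$ in row $1$, and the entries $-2N,-j,j-2N$ in rows $3s-2,3s-1,3s$. All other entries are $\mathbb{0}$.

Every vector $\bm{z}$ in the span satisfies $z_{3s-2}\leq z_{1}-2N$ for $s\geq2$, which gives $\Delta\geq2N$. Choose a column $j_{s}$ in each group $s$, and let $\bm{y}$ be the tropical sum of the chosen columns. Its components lie between $-2N$ and $0$. Therefore $\Delta=2N$ and $\bm{y}\in Y$. Moreover, $z_{3s-2}=z_{1}-2N$ for all $\bm{z}\in Y$ and $s\geq2$.

We claim that $\bm{y}$ is $2$-minimal. Let $\bm{z}\in Y$, $\bm{z}\leq\bm{y}$ and $z_{2}=-j_{1}$. Some column $j$ of group $1$ enters $\bm{z}$ with the coefficient $j-j_{1}$. Rows $1$ and $3$ give $j-j_{1}\leq0$ and $-j-j_{1}\leq-2j_{1}$. So $j=j_{1}$, and $\bm{z}$ agrees with $\bm{y}$ in the first three rows.

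For $s\geq2$, it follows that $z_{3s-2}=-2N$, and hence some column $j$ of group $s$ enters with the coefficient $0$. Rows $3s-1$ and $3s$ give $j\geq j_{s}$ and $j\leq j_{s}$. Thus $\bm{z}=\bm{y}$, which proves the claim and the bound $\gamma(Y)\geq N^{\mu}$.

For the general case, take the example just constructed with $m+1$ rows. Remove its first row, and use this row as $\bm{q}^{-}$. The objective function does not change, since the first component was the largest. On the optimal outputs, the removed component exceeds a fixed remaining component by exactly $\Delta$. Its removal is therefore an isomorphism of cones, and $\gamma(Y)$ is of order $n^{\lfloor(m+1)/3\rfloor}$.
\end{proof}

\subsection{Procedure for generating optimal outputs}

The backtracking procedure of \cite{K17} chooses an entry of the sparsified matrix in one row after another. We make the same choices, but record only the outputs. After each row we discard the redundant vectors, as in the double description method \cite{AGG}.

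Let $\mathcal{G}_{0}$ be the set of vectors $q_{j}\widetilde{\bm{a}}_{j}$, which have the last component $0$. For $i=1,\ldots,m$, form the candidates
\begin{equation}
\bm{g}\oplus\bm{w}_{ij},
\qquad
\bm{w}_{ij}=\Delta^{-1}p_{i}a_{ij}^{-1}\widetilde{\bm{a}}_{j},
\qquad
\bm{g}\in\mathcal{G}_{i-1},\quad\widehat{a}_{ij}\ne\mathbb{0}.
\label{E-cand}
\end{equation}
Let $\mathcal{G}_{i}$ consist of the distinct candidates that are extreme in $K_{i}$.

\begin{theorem}
\label{T-alg}
The vectors of $\mathcal{G}_{m}$, with the last component deleted, generate $Y$, and their number is $O(n^{\rho})$. For $m\geq3$, they can be computed in $O(n^{\rho+2})$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
We show by induction that $\mathcal{G}_{i}$ generates $K_{i}$, which is clear for $i=0$. By the definition of $\widehat{\bm{A}}$, the last component of $\bm{w}_{ij}$ is at most $0$. Its component $i$ equals $p_{i}-\Delta$. So every candidate has the last component $0$ and belongs to $K_{i}$.

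Let $\bm{z}=(\bm{y},\alpha)=\widetilde{\bm{A}}\bm{x}$ be a nonzero vector of $K_{i}$. Choose $j$ such that
$$
a_{ij}+x_{j}=y_{i}\geq\alpha+p_{i}-\Delta.
$$
Since $x_{j}\leq\alpha+q_{j}$, we have $\widehat{a}_{ij}\ne\mathbb{0}$. Furthermore, $\alpha\bm{w}_{ij}\leq x_{j}\widetilde{\bm{a}}_{j}\leq\bm{z}$. By induction, $\bm{z}=\bigoplus_{\bm{g}}\beta_{\bm{g}}\bm{g}$ with $\bm{g}\in\mathcal{G}_{i-1}$, and the largest coefficient $\beta_{\bm{g}}$ equals $\alpha$. Then,
$$
\bigoplus_{\bm{g}}\beta_{\bm{g}}(\bm{g}\oplus\bm{w}_{ij})=\bm{z}\oplus\alpha\bm{w}_{ij}=\bm{z}.
$$
The candidates thus generate $K_{i}$, and by Theorem~\ref{T-basis} so does $\mathcal{G}_{i}$.

For $i\geq1$, we have $|\mathcal{G}_{i}|=\gamma(K_{i})=O(n^{\rho})$ by Theorem~\ref{T-main}. If $m\geq3$, then $\rho\geq1$, and each row produces $O(n^{\rho+1})$ candidates. Repetitions are removed by sorting. Each candidate is tested in $O(n)$ operations by applying Lemma~\ref{L-local} on its support to at most $2^{m}$ sets $U$.
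\end{proof}

\section{Application to scheduling problems}
\label{S-A}

We now apply the results to the just-in-time model of \cite{K17}. As in \cite{BT}, we allow the number of finish times to differ from the number of start times.

\subsection{Model description and solution}

Suppose that $n$ machines start at the times $\bm{x}$, and $m$ products are finished at the times $\bm{y}$. Let the matrices $\bm{A}\in\mathbb{X}^{m\times n}$, $\bm{B}\in\mathbb{X}^{n\times n}$ and $\bm{C}\in\mathbb{X}^{n\times m}$ hold the start-finish, start-start and finish-start time lags, and the regular vector $\bm{f}$ hold the deadlines. The problem is to find regular vectors $\bm{x}$ and $\bm{y}$ that
\begin{equation}
\begin{aligned}
&\text{minimize}&&\bm{1}^{T}\bm{y}\bm{y}^{-}\bm{1},\\
&\text{subject to}&&\bm{A}\bm{x}=\bm{y},\quad\bm{B}\bm{x}\leq\bm{x},\quad\bm{C}\bm{y}\leq\bm{x},\quad\bm{y}\leq\bm{f}.
\end{aligned}
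\label{P-S}
\end{equation}

Assume that $\bm{A}$ is row- and column-regular, and that $\bm{B}\oplus\bm{C}\bm{A}$ has no cycle of positive weight. Define
$$
\bm{R}=\bigoplus_{r=0}^{n-1}(\bm{B}\oplus\bm{C}\bm{A})^{r},
\qquad
\bm{D}=\bm{A}\bm{R}.
$$
The regular solutions of $(\bm{B}\oplus\bm{C}\bm{A})\bm{x}\leq\bm{x}$ are then the vectors $\bm{R}\bm{u}$ with regular $\bm{u}$ (see \cite{Bu,K17}).

\begin{theorem}
Let $m\geq4$. There is a matrix $\bm{G}$ with $O(n^{\lfloor m/3\rfloor})$ columns such that the optimal finish times in \eqref{P-S} are exactly the vectors
\begin{equation}
\bm{y}=\bm{G}\bm{v},
\qquad
\bm{v}\leq(\bm{f}^{-}\bm{G})^{-},
\label{E-G}
\end{equation}
with nonzero $\bm{v}$. Each of them is realized by the start times $\bm{x}=\bm{R}(\bm{y}^{-}\bm{D})^{-}$. The matrix $\bm{G}$ can be computed from $\bm{D}$ in $O(n^{\lfloor m/3\rfloor+2})$ operations. In the worst case, the order of the number of columns cannot be reduced.
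\end{theorem}
\begin{proof}
The feasible finish times are the vectors $\bm{D}\bm{u}\leq\bm{f}$ with regular $\bm{u}$. The deadlines do not affect the minimum, because a schedule can be shifted in time. Hence the optimal finish times are the nonzero vectors $\bm{y}\leq\bm{f}$ in the cone $Y$ of the seminorm case with the matrix $\bm{D}$ and $\bm{p}=\bm{1}$.

Form $\bm{G}$ from the generators given by Theorem~\ref{T-alg}. The condition $\bm{G}\bm{v}\leq\bm{f}$ is equivalent to the inequality in \eqref{E-G}. The vector $\bm{u}=(\bm{y}^{-}\bm{D})^{-}$ is the greatest solution of $\bm{D}\bm{u}\leq\bm{y}$. Since $\bm{y}\in\Span\bm{D}$, it satisfies $\bm{D}\bm{u}=\bm{y}$, which gives the start times.

Every nonzero vector of $Y$ has a nonzero multiple below $\bm{f}$, so any matrix $\bm{G}$ that provides \eqref{E-G} must generate $Y$. The last assertion follows from Theorem~\ref{T-main}, with zero matrices $\bm{B}$ and $\bm{C}$.
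\end{proof}

Theorem~\ref{T-upper} also covers $k\geq1$ further constraints $\bm{E}\bm{y}\leq\bm{F}\bm{y}$, such as finish-finish time lags. If the extended problem has the minimum $\Delta$, its optimal finish times are the nonzero vectors below $\bm{f}$ in the section of $\Span\bm{D}$ by these constraints and by $\Delta^{-1}\bm{1}\bm{1}^{T}\bm{y}\leq\bm{y}$. They therefore take the form \eqref{E-G} with $O(\Phi_{m}(n,k+m))$ columns.

\subsection{Illustrative example}

\begin{example}
For the project with three activities examined in \cite{K17}, one has $\Delta=3$ and
$$
\bm{D}=\begin{pmatrix}3&-1&0\\5&2&3\\6&2&4\end{pmatrix},
\qquad
\widehat{\bm{D}}=\begin{pmatrix}3&-1&\mathbb{0}\\5&2&3\\6&2&4\end{pmatrix},
\qquad
\bm{f}=\begin{pmatrix}7\\7\\7\end{pmatrix}.
$$
The row $\bm{q}^{-}=\bm{1}^{T}\bm{D}$ repeats the last row of $\bm{D}$, so we omit the component $\alpha$. The procedure starts from
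$$
\bm{g}_{1}=(-3,-1,0)^{T},
\qquad
\bm{g}_{2}=(-3,0,0)^{T},
\qquad
\bm{g}_{3}=(-4,-1,0)^{T}.
$$

The first row gives $\bm{w}_{11}=\bm{g}_{1}$ and $\bm{w}_{12}=\bm{g}_{2}$. Each of the six candidates \eqref{E-cand} equals $\bm{g}_{1}$ or $\bm{g}_{2}$. The vectors $\bm{w}_{2j}$ and $\bm{w}_{3j}$ lie below both, so the other rows change nothing. With $\bm{G}=(\bm{g}_{1},\bm{g}_{2})$, the optimal finish times are
$$
y_{1}=\max(v_{1},v_{2})-3,
\qquad
y_{2}=\max(v_{1}-1,v_{2}),
\qquad
y_{3}=\max(v_{1},v_{2}),
$$
where $v_{1},v_{2}\leq7$. Up to scaling, these are the two generators that \cite{K17} reaches by simplifying a solution with four.
\end{example}

\section{Conclusions}

For a fixed number $m\geq4$ of outputs, we have found the worst-case order of the number of generators for the optimal outputs in problem \eqref{P}. For the span seminorm, and hence for nearest points of tropical polytopes and just-in-time finish times, this order is $n^{\lfloor m/3\rfloor}$. The result follows from a sharp upper bound theorem for cones given by generators and inequalities together. The same theorem bounds all intermediate sets in a row-by-row procedure based on the sparsified matrix.

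The constants in our estimates grow rapidly with $m$, and the estimates give no useful information when $m$ is comparable with $n$. That range remains to be studied. It would also be of interest to remove the factor $n^{2}$ that separates the running time of the procedure from the worst-case size of its output.

\end{document}
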